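# The sharp confidence threshold for estimating discrete distributions under $\chi^2$-divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far Louati's high-probability bounds for estimating a distribution on $d$ classes under $\chi^2$-divergence can be improved. For a fixed distribution with full support, classical asymptotics give the loss $\kappa/n$ at confidence $1-\delta$, where $\kappa$ is the upper $\delta$-quantile of the chi-square law with $d-1$ degrees of freedom. Louati showed that uniform guarantees are of larger order once $\log(1/\delta)\gg\sqrt d$. We find where the overhead begins.

Let $c_*=(27/16)^{2/3}$, fix $\varepsilon>0$, and let $d$ be large. If $\log(1/\delta)\ge(c_*+\varepsilon)d^{1/3}$, no estimator attains $\kappa/n$ uniformly over the simplex as $n\to\infty$. If $1\le\log(1/\delta)\le(c_*-\varepsilon)d^{1/3}$, a confidence-independent modification of the Laplace estimator attains exactly $\kappa/n$, for every $n\ge d$ and every distribution. The Laplace estimator itself does not. For $d^{1/3}\le\log(1/\delta)\le\sqrt d/\log d$, we determine to second order in $d$ the best bound of the form $T/n$ valid for all $n\ge d$.

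## 1 Introduction

### 1.1 Problem setting

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P=(p_1,\dots,p_d)$ in the simplex $\Delta_d$, and let $N_j$ be the count of class $j$. The loss of an estimator $\widehat P_n=(\widehat p_1,\dots,\widehat p_d)$ is
$$\chi^2(P,\widehat P_n)=\sum_{j=1}^d\frac{(p_j-\widehat p_j)^2}{\widehat p_j}.$$
Let $\tau^*(n,d,\delta)$ be the infimum of those $\tau$ for which some estimator satisfies $\sup_P\mathbb P_P(\chi^2(P,\widehat P_n)\ge\tau)\le\delta$. Throughout, $L=\log(1/\delta)$.

If $P$ is fixed and has full support, $n$ times the loss of the empirical distribution converges to a chi-square law with $d-1$ degrees of freedom. The asymptotic benchmark is therefore $\kappa_{d-1}(\delta)/n$, where $\kappa_m(\delta)$ is the upper $\delta$-quantile of $\chi^2_m$. We call $\kappa_{d-1}(\delta)$ *Pearson's quantile*.

Louati [Lou25] proved that, for $n\ge d\ge5000$ and $L$ between an absolute constant and a small multiple of $n$,
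$$\tau^*(n,d,\delta)\asymp\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}.\tag{1}$$
This separates uniform guarantees from the benchmark when $L\gg\sqrt d$. For $L\le\sqrt d$, the right-hand side is of order $d/n$ and does not show the effect of $\delta$.

To measure this effect, define
$$T(d,\delta)=\sup_{n\ge d}\,n\tau^*(n,d,\delta),\qquad T_\infty(d,\delta)=\liminf_{n\to\infty}\,n\tau^*(n,d,\delta).$$
Thus $T(d,\delta)$ is the best numerator in a bound of the form $T/n$ valid for all $P$ and all $n\ge d$. Local asymptotic minimax theory gives $\kappa_{d-1}(\delta)\le T_\infty\le T$.

**Main questions.**

- For which $\delta$ does the asymptotic benchmark hold, unchanged, as a uniform finite-sample guarantee?
- When it fails, how large is the overhead?

### 1.2 Related Work

**Risk in expectation.** For fixed $d$, the minimax expected $\chi^2$-loss is asymptotic to $(d-1)/n$, and the Laplace (add-one) estimator attains it [KOPS15]. For the Kullback–Leibler loss, Braess and Sauer [BS04] reached the optimal constant by letting the pseudo-count depend on the observed count. Our estimator uses the same device with different values.

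**High-probability bounds.** Arora et al. [ABCY23] obtained a $\chi^2$ bound of order $d\log(d/\delta)/n$. Louati [Lou25] proved (1), with constants $1/5000$ in the lower bound and $91190$ in the upper bound, the latter at level $4\delta$. The same paper gives the rate $(d+L^2)/n$ for the Laplace estimator and shows that, up to constants, no confidence-independent estimator with typical loss $O(d/n)$ does better.

For the Kullback–Leibler loss, see [Mou25, vdHOvE25] and the extension to mixtures in [CLM+26]. General lower-bound methods for minimax quantiles are developed in [MVS24]. These results concern rates, and we know of no earlier exact value of $T(d,\delta)$.

**Tools.** Hiding a small mass in one of many unobserved classes is the construction of [Mou25, Lemma 1] and [Lou25, Lemma 1]. We combine it with a Gaussian experiment on the remaining classes. The resulting competition between Gaussian fluctuations and one large summand is the one found by Nagaev [Nag69] for i.i.d. sums with stretched-exponential tails. Lattice effects in chi-square approximations are studied in [Yar72, BG97]. We need a one-sided comparison, uniform in $P$ and without remainder, and we prove it directly.

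**Our contribution.** Let
$$c_*=(27/16)^{2/3}=1.417\ldots,\qquad \Psi(L)=\max_{0\le t\le L}\Big\{2\sqrt{d(L-t)}+t^2\Big\}.$$
For fixed $\varepsilon>0$ and large $d$, we prove the following.

- No estimator, even one depending on $\delta$, attains Pearson's quantile uniformly when $L\ge(c_*+\varepsilon)d^{1/3}$.
- One estimator attains it for all $n\ge d$ and all $1\le L\le(c_*-\varepsilon)d^{1/3}$ simultaneously. The Laplace estimator fails to attain it at each of these levels.
- For $d^{1/3}\le L\le\sqrt d/\log d$, both $T$ and $T_\infty$ equal $d+(1+o(1))\Psi(L)$.

**Summary of known bounds.** The table describes $T_\infty(d,\delta)$ for large $d$. Its first two rows also hold for $T(d,\delta)$.

| Range of $L$ | [Lou25] | This paper |
|---|---|---|
| $1\le L\le(c_*-\varepsilon)d^{1/3}$ | $\asymp d$ | $=\kappa_{d-1}(\delta)$ |
| $d^{1/3}\le L\le\sqrt d/\log d$ | $\asymp d$ | $=d+(1+o(1))\Psi(L)$ |
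| $L\ge(c_*+\varepsilon)d^{1/3}$ | $\asymp d+\sqrt d\,L$ | $\ge\kappa_{d-1}(\delta)+c_\varepsilon L\min(L,\sqrt d)$ |

### 1.3 Notation

We write $G_m(x)=\mathbb P(\chi^2_m>x)$, and $g_m$ for the density of $\chi^2_m$. The variable $Z$ is standard normal, with density $\phi$. The letters $c,C,A$ denote positive absolute constants that may change from line to line. For $a\in(0,1]$, put
$$\Psi_a(\ell)=\max_{0\le t\le\ell}\Big\{2\sqrt{d(\ell-t)}+(t/a)^2\Big\},$$
so that $\Psi=\Psi_1$. Elementary facts about $\Psi_a$ and $G_m$ are collected in Appendix A.

## 2 Main Results

For $d\ge3$, set $\eta=1/\log d$. Both upper bounds concern the estimator
$$\widehat p_j=\frac{f(N_j)}{\sum_i f(N_i)},\qquad f(0)=1-\eta,\qquad f(k)=k+\tfrac32\quad(k\ge1).\tag{2}$$
It does not depend on $\delta$.

### 2.1 Exact guarantees below the threshold

#### 2.1.1 Upper bound for the modified Laplace estimator

**Theorem 1.** *For every $\varepsilon>0$ there is $d_0$ such that, for all $n\ge d\ge d_0$, all $P\in\Delta_d$ and all $\delta$ with $1\le L\le(c_*-\varepsilon)d^{1/3}$, the estimator (2) satisfies*
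$$\mathbb P_P\Big(\chi^2(P,\widehat P_n)\ge\frac{\kappa_{d-1}(\delta)}n\Big)\le\delta.$$
*Consequently, $T(d,\delta)=T_\infty(d,\delta)=\kappa_{d-1}(\delta)$ in this range.*

There is no remainder term and no condition on the smallest $p_j$. The dimension $d_0$ given by our proof is very large, and we do not make it explicit.

#### 2.1.2 Lower bound for the Laplace estimator

Some change to the add-one rule is necessary.

**Proposition 1.** *Let $d\ge12$ and suppose that $\kappa_{d-1}(\delta)\ge d+4$. Then the Laplace estimator $\widehat p_j=(N_j+1)/(n+d)$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\Delta_d}\mathbb P_P\Big(\chi^2(P,\widehat P_n)\ge\frac{\kappa_{d-1}(\delta)}n\Big)>\delta.$$

For large $d$, the hypothesis holds for every $\delta\le e^{-1}$.

### 2.2 Minimax-optimal guarantees above the threshold

#### 2.2.1 Upper bound

**Theorem 2.** *For every $\varepsilon>0$ there is $d_0$ such that, for all $n\ge d\ge d_0$, all $P\in\Delta_d$ and all $\delta$ with $d^{1/3}\le L\le\sqrt d/\log d$, the estimator (2) satisfies*
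$$\mathbb P_P\Big(\chi^2(P,\widehat P_n)\ge\frac{d+(1+\varepsilon)\Psi(L)}n\Big)\le\delta.$$

#### 2.2.2 Lower bound for all estimators

**Theorem 3.** *For every $\varepsilon>0$ there are $d_0$ and $c_\varepsilon>0$ such that the following hold for $d\ge d_0$.*

*(i) If $d^{1/3}\le L\le\sqrt d/\log d$, then $T_\infty(d,\delta)\ge d+(1-\varepsilon)\Psi(L)$.*

*(ii) If $L\ge(c_*+\varepsilon)d^{1/3}$, then $T_\infty(d,\delta)\ge\kappa_{d-1}(\delta)+c_\varepsilon L\min(L,\sqrt d)$.*

The formula for $\Psi$ describes the hard instances. A class of mass $t/n$ is missed with probability about $e^{-t}$. Hiding it among $t^2$ empty classes costs $2t^2/n$, but removes $t^2$ Gaussian degrees of freedom. The net cost is $t^2/n$. The remaining probability $e^{-(L-t)}$ allows a Gaussian deviation of $2\sqrt{d(L-t)}/n$.

The maximizer is $t=0$ below $L=c_*d^{1/3}$, and jumps to $8L/9$ at that point (Fact 1). For $d^{1/3}\ll L\le\sqrt d/\log d$, the overhead $T(d,\delta)-\kappa_{d-1}(\delta)$ is asymptotic to $L^2$.

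## 3 Proof techniques

### 3.1 Lower bounds

We use the following case of the local asymptotic minimax theorem [vdV98, Theorem 8.11]. Fix $r\ge2$. For $h\in\mathbb R^r$ with zero sum, let $Q_h=(1/r,\dots,1/r)+h/\sqrt n$. Every sequence of $\mathbb R^r$-valued statistics $\widehat q$ satisfies, for $y\ge0$,
$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb P_{Q_h}\big(nr\|\widehat q-Q_h\|_2^2>y\big)\ge G_{r-1}(y).\tag{3}$$

**Lemma 1.** *For all $d\ge2$ and $\delta\in(0,1)$, one has $T_\infty(d,\delta)\ge\kappa_{d-1}(\delta)$. Moreover, for every integer $1\le k\le d-2$ and every $t\ge0$ with $ke^t\delta<1$,*
$$T_\infty(d,\delta)\ge2t(\sqrt k-1)+\kappa_{d-k-1}(ke^t\delta).$$

*Proof.* Let $x>T_\infty$. Along a subsequence of sample sizes, there are estimators with $\sup_P\mathbb P_P(n\chi^2(P,\widehat P_n)\ge x)\le\delta$. Put $r=d-k$ and $b=2t(\sqrt k-1)$.

For $Q=(q_i)\in\Delta_r$ and $j>r$, let $P^{Q,j}$ give mass $(1-t/n)q_i$ to each $i\le r$ and mass $t/n$ to $j$. Class $j$ is missed with probability $(1-t/n)^n$. Conditionally on this event, the sample has law $Q^{\otimes n}$, whatever the value of $j$.

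For a sample in $\{1,\dots,r\}^n$, write $\lambda_i=n\widehat p_i$, and let $\hat\jmath$ minimize $\lambda_i$ over $i>r$. If $j=\hat\jmath$, the last $k$ classes contribute to $n\chi^2(P^{Q,j},\widehat P_n)$ the amount
$$\sum_{i>r}\lambda_i-2t+\frac{t^2}{\lambda_j}\ \ge\ k\lambda_j-2t+\frac{t^2}{\lambda_j}\ \ge\ b.$$
Summing the failure probabilities over the $k$ values of $j$ gives
$$k\delta\ge\Big(1-\frac tn\Big)^n\,\mathbb P_Q\Big(n\sum_{i\le r}\frac{((1-t/n)q_i-\widehat p_i)^2}{\widehat p_i}\ge x-b\Big).\tag{4}$$
Since $ke^t\delta<1$, this forces $x>b$.

Take $Q=Q_h$ and $y>x-b$. Outside the event in (4), the bound $\widehat p_i\le1$ gives $\widehat p_i=q_i+O(n^{-1/2})=1/r+o(1)$. Hence $nr\sum_{i\le r}(\widehat p_i-q_i)^2\le y$ there, for large $n$. By (3) and (4), $G_{r-1}(y)\le ke^t\delta$. Letting $y\downarrow x-b$ and $x\downarrow T_\infty$ proves the second claim.

The first claim follows in the same way with $r=d$ and no hidden class. ∎

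*Proof of Theorem 3.* (i) We may assume $\varepsilon<1$. Let $t_*$ attain the maximum in $\Psi(L)$, and take $t=(1-\varepsilon)t_*$ and $k=\lfloor t^2\rfloor+1=o(d)$. For large $d$,
$$\ell:=L-t-\log k\ \ge\ (1-\varepsilon)(L-t_*)+\varepsilon L/2.$$
In particular $\ell\to\infty$, while $\ell=o(d)$. Lemma 1 and Fact 2 give
$$T_\infty\ge d+t^2-2t-2+(2-o(1))\sqrt{d\ell}\ \ge\ d+\big((1-\varepsilon)^2-o(1)\big)\Psi(L).$$
Since $\varepsilon$ is arbitrary, (i) follows.

(ii) Suppose first that $L\le\sqrt d/\log d$. Choosing $t=8L/9$ in the definition of $\Psi$ gives
$$\Psi(L)-2\sqrt{dL}\ \ge\ \frac{64}{81}L^2\Big(1-\big(c_*d^{1/3}/L\big)^{3/2}\Big).$$
Also $\Psi(L)\le CL^2$, and $\kappa_{d-1}(\delta)\le d+2\sqrt{dL}+2L$ by Fact 2. The claim follows from (i), applied with a sufficiently small error.

If $L>\sqrt d/\log d$, put $u=\min(L,\sqrt d)$, $t=L/2$ and $k=\lfloor u^2/4\rfloor+1$. Then $ke^t\delta\to0$, so the quantile in Lemma 1 is at least $d-k-1$. Thus $T_\infty\ge d+Lu/4-L-2$. Since $\sqrt{dL}+L=o(Lu)$, the claim follows again. ∎

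Proposition 1 is proved in Appendix A.

### 3.2 Upper bounds

In this section $n\ge d$, and $d$ is sufficiently large, depending only on $\varepsilon$ or on the parameter $a$ below.

The proof compares each class with one Gaussian degree of freedom. A class with expected count $\mu$ contributes less on average, by at least $c\eta/(1+\mu)$. Apart from rare severe undercounts, its other departures from the Gaussian case are of order $1/(1+\mu)$. Under an exponential tilt of size $\theta$, the gain is multiplied by $\theta$ and these departures by $\theta^2$. The gain prevails because $\theta\ll\eta$.

#### One Poisson class

Let $N\sim\mathsf{Poisson}(\mu)$ with $\mu\ge0$, and define
$$\sigma^2=1+\mu,\qquad \xi=\frac{N-\mu}\sigma,\qquad Y=\frac{(\mu-f(N))^2}{f(N)},\qquad D=N\log\frac N\mu-N+\mu,$$
with $D=0$ if $\mu=0$. Let $B=\{N<\mu/2\}$ if $\mu>d^{1/10}$, and $B=\emptyset$ otherwise. Put
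$$\widetilde Y=Y\mathbf 1_{B^c},\qquad\gamma=1-\mathbb E\widetilde Y.$$
We also regard $Y$, $\widetilde Y$ and $D$ as functions of the count.

Chernoff's bound gives $\mathbb P(D\ge y)\le2e^{-y}$. Also $D\ge(\sqrt N-\sqrt\mu)^2$, and $D\ge\mu/8$ when $N\notin[\mu/2,2\mu]$.

**Lemma 2.** *For $0\le\theta\le d^{-1/4}$,*
$$\theta\widetilde Y\le1+\frac D4,\qquad\sqrt Y+|\xi|\le C(1+D),\qquad\sup_k\,\mathbb P(N=k)\,e^{\theta\widetilde Y(k)}\le\frac C\sigma.$$
*For fixed $a\in(0,1)$ and large $d$, one has $\mathbb E[e^{a\sqrt Y}\mathbf 1_B]\le d^{-20}\sigma^{-3}$.*

*Proof.* Put $u=|\sqrt{f(N)}-\sqrt\mu|$, so that $u\le\sqrt D+1$. Then
$$\sqrt Y=u\Big(1+\sqrt{\mu/f(N)}\Big)\le2u+\frac{u^2}{\sqrt{1-\eta}}.\tag{5}$$
Together with $|\xi|\le2\sqrt D+D$, this gives the second bound.

If $N\ge\mu/2$, the identity in (5) gives $Y\le12(D+1)$. If $N<\mu/2$ and $\mu\le d^{1/10}$, then $Y\le\mu^2/f(N)+f(N)\le d^{1/4}$. This proves the first bound.

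The third follows from the first and from $\mathbb P(N=k)\le C(k+1)^{-1/2}e^{-D(k)}$, treating $k\ge\mu/2$ and $k<\mu/2$ separately.

Finally, (5) gives $a\sqrt Y\le\frac{1+a}2D+C_a$ for large $d$. Since $D\ge\mu/8$ on $B$, the last expectation is at most $C_ae^{-c_a\mu}$. It vanishes unless $\mu>d^{1/10}$. ∎

The next lemma explains the choice of pseudo-counts.

**Lemma 3.** *One has $\gamma\ge\eta e^{-\mu}$ and $\gamma\ge c\eta/\sigma^2$.*

*Proof.* Applying the Poisson identity $\mathbb E[\mu F(N)]=\mathbb E[NF(N-1)]$ twice (see [Hud78]) gives $\mathbb EY=\mathbb E\,r(N)$, where
$$r(k)=\frac{k(k-1)}{f(k-2)}-2k+f(k)$$
and the first term is zero for $k\le1$. Explicitly,
$$r(0)=1-\eta,\qquad r(1)=\frac12,\qquad r(2)=\frac2{1-\eta}-\frac12,\qquad r(k)=1-\frac1{4k-2}\quad(k\ge3).$$
Therefore
$$\gamma\ge1-\mathbb EY=\eta e^{-\mu}+\mu e^{-\mu}\Big(h(\mu)-\frac{\eta\mu}{1-\eta}\Big)+\mathbb E\,\frac{\mathbf 1(N\ge6)}{4N-2},$$
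where
$$h(\mu)=\frac12-\frac\mu4+\frac{\mu^2}{60}+\frac{\mu^3}{336}+\frac{\mu^4}{2160}.$$
The function $h$ is convex on $[0,\infty)$, with $h(3)=1/56$, $h'(3)=-11/560$ and $h'(7/2)>0$. Its minimum is thus at least $1/56-11/1120>0$. Hence $\inf_{\mu>0}h(\mu)/\mu>0$, and the middle term is nonnegative for large $d$. The last term is at least $c/\mu$ when $\mu\ge1$. ∎

For $z=\theta+i\omega$ and $v\in\mathbb R$, define
$$\varphi(z,v)=\mathbb E\,e^{z(\widetilde Y+\gamma)+iv\xi},\qquad M(z,v)=\mathbb E\,e^{zZ^2+ivZ}=\frac{e^{-v^2/(2(1-2z))}}{\sqrt{1-2z}},$$
and write $M(z)=M(z,0)$. For $0\le\theta\le1/4$,
$$|M(z,v)|\le M(\theta)\,(1+\omega^2)^{-1/4}\,e^{-cv^2/(1+\omega^2)}.\tag{6}$$
Let $\varphi^\pm(z,v)=\frac12\big(\varphi(z,v)\pm\varphi(z,-v)\big)$ be the even and odd parts of $\varphi$ in $v$.

**Lemma 4.** *There is an absolute constant $A$ such that, with $w=(1+|z|)^A(1+|v|)^{-12}$, for all $0\le\theta\le d^{-1/4}$ and $|v|\le\pi\sigma$,*
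$$|\varphi|+|M|\le Cw,\qquad|\varphi^+-M|\le C\,\frac{|z|^2+v^2}{\sigma^2}\,w,\qquad|\varphi^-|\le C\,\frac{|v|(|z|+|v|)}\sigma\,w.$$

*Proof.* We first show that, for integers $\alpha,\beta\ge0$ with $\alpha+\beta\le2$,
$$\mathbb E\big[\widetilde Y^\alpha\xi^\beta e^{z\widetilde Y+iv\xi}\big]=\mathbb E\big[Z^{2\alpha+\beta}e^{zZ^2+ivZ}\big]+\frac{F_{\alpha\beta}(z,v)}\sigma+O\Big(\frac w{\sigma^2}\Big).\tag{7}$$
Here the Gaussian expectation and $F_{\alpha\beta}$ are $O(w)$, and $F_{\alpha\beta}(z,-v)=(-1)^{\beta+1}F_{\alpha\beta}(z,v)$.

By Lemma 2, the integrand on the left is bounded by $Ce^{D/3}$. For bounded $\sigma$ we have $w\ge c$, so (7) holds with $F_{\alpha\beta}=0$. For large $\sigma$, the counts with $|\xi|>\sigma^{1/4}$ have $D\ge c\sqrt\sigma$ and contribute $O(\sigma^{-14})$.

On the remaining counts, with $\nu=1/\sigma$,
$$N=\frac{1+\nu\xi-\nu^2}{\nu^2},\qquad\mu=\frac{1-\nu^2}{\nu^2},\qquad\widetilde Y=\frac{(\xi+3\nu/2)^2}{1+\nu\xi+\nu^2/2}.$$
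These expressions are invariant under $(\nu,\xi)\mapsto(-\nu,-\xi)$, and $\nu(1+|\xi|)^3$ is bounded. Stirling's series and Taylor's formula in $\nu$ therefore give, at each such count $k$,
$$\mathbb P(N=k)\,\widetilde Y^\alpha\xi^\beta e^{z\widetilde Y}=\nu\,\phi(\xi)\,e^{z\xi^2}\sum_{r=0}^{13}\nu^rQ_r(\xi,z)+O\big(\nu^{15}(1+|z|)^{14}e^{-\xi^2/4}\big).$$
Each $Q_r$ is a fixed polynomial with the parity of $r+\beta$ in $\xi$, and $Q_0=\xi^{2\alpha+\beta}$.

Multiply by $e^{iv\xi}$ and sum over these counts. Extend the main terms to the full lattice $\nu(\mathbb Z-\mu)$, and apply Poisson summation. By integration by parts, the Fourier transform of $\phi(\xi)e^{z\xi^2}Q_r(\xi,z)$ at frequency $y$ is $O((1+|z|)^A(1+|y|)^{-14})$. The frequencies $v+2\pi l\sigma$ with $l\ne0$ have modulus at least $\pi|l|\sigma$.

These frequencies and all the preceding errors thus contribute $O((1+|z|)^A\sigma^{-14})$, which is $O(w/\sigma^2)$ because $|v|\le\pi\sigma$. At frequency $v$, the terms $r=0,1$ give the two main terms of (7), and the others are $O(w/\sigma^2)$. This proves (7).

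Taking $\alpha=1$ and $\beta=z=v=0$ shows that $\gamma=O(\sigma^{-2})$. The factor $e^{z\gamma}$ can therefore be absorbed in the error, after increasing $A$. The first bound of the lemma follows. Moreover, by (7) and the parity of $F_{\alpha\beta}$, all derivatives of order at most two of $\varphi^+-M$ are $O(w/\sigma^2)$, and those of $\varphi^-$ are $O(w/\sigma)$.

This proves the other two bounds when $|v|\ge1$. For $|v|\le1$, both functions and their gradients vanish at the origin, since $\mathbb E(\widetilde Y+\gamma)=1$ and $\mathbb E\xi=0$. Taylor's formula gives the bound on $\varphi^+-M$. It also gives $|\partial_v\varphi^-|\le C(|z|+|v|)w/\sigma$. Integrating this from $v=0$, where $\varphi^-$ vanishes, completes the proof. ∎

An exact tail inequality also requires control of high frequencies, where the discreteness of the counts matters. We use van der Corput's tests [Tit86, Theorems 5.9 and 5.11]. Let $F$ be real and smooth on an interval of length $m\ge1$. The sum of $e^{iF(k)}$ over the integers in that interval is
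$$O(m\lambda^{1/2}+\lambda^{-1/2})\ \text{ if }|F''|\asymp\lambda,\qquad O(m\lambda^{1/6}+m^{1/2}\lambda^{-1/6})\ \text{ if }|F'''|\asymp\lambda.$$

**Lemma 5.** *If $\sigma$ exceeds an absolute constant, $0\le\theta\le d^{-1/4}$ and $1\le|\omega|\le\sigma^3$, then $|\varphi(z,v)|\le C|\omega|^{-1/18}$ for every real $v$.*

*Proof.* Counts outside $[\mu/2,2\mu]$ contribute $O(e^{-c\mu})$. On this interval,
$$Y(k)=\frac{\mu^2}{k+3/2}-2\mu+k+\frac32,\qquad Y''\asymp\sigma^{-2},\qquad|Y'''|\asymp\sigma^{-4}.$$
The weights $b_k=\mathbb P(N=k)e^{\theta Y(k)}$ are log-concave there, because the second difference of $\log b_k$ is at most $-c\sigma^{-2}+C\theta\sigma^{-2}$. So each level set $I_y=\{k:b_k>y\}$ is an interval.

By Lemma 2, $I_y$ is empty for $y>C/\sigma$, and $\int_0^\infty|I_y|\,dy\le C$. Hence $\int_0^\infty|I_y|^{1/2}dy\le C\sigma^{-1/2}$. Apply both tests on $I_y$ to the phase $\omega Y(k)+v(k-\mu)/\sigma$, and integrate over $y$. This gives
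$$|\varphi|\le C\min\Big\{\frac{|\omega|^{1/2}}\sigma+\frac1{|\omega|^{1/2}},\ \frac{|\omega|^{1/6}}{\sigma^{2/3}}+\frac{\sigma^{1/6}}{|\omega|^{1/6}}\Big\}+Ce^{-c\mu}.$$
Use the first expression when $|\omega|\le\sigma^{3/2}$, and the second otherwise. ∎

#### Undercounts and normalization

We return to the multinomial sample. Put $\mu_j=np_j$, and order the classes so that $\mu_d$ is largest. A subscript $j$ refers to the objects above with parameter $\mu_j$. In particular, $\gamma_j$ and $\varphi_j$ are still defined by Poisson expectations. Set
$$S=\sum_jY_j,\qquad\widetilde S=\sum_j\widetilde Y_j,\qquad R=\sum_j\sqrt{Y_j}\,\mathbf 1_{B_j},\qquad\mathcal B=\bigcup_jB_j,$$
$$\Gamma=\sum_j\gamma_j,\qquad H=\sum_j\sigma_j^{-2},\qquad s^2=\sum_j\sigma_j^2=n+d.$$
Then $S\le\widetilde S+R^2$, and $S=\widetilde S$ outside $\mathcal B$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\Gamma\ge c\eta H,\qquad d^2/s^2\le H\le d.\tag{8}$$
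The counts have the law of independent Poisson variables conditioned on their sum being $n$. The conditioning event has probability $\pi_n=(2\pi n)^{-1/2}(1+O(1/n))$.

The gain $\Gamma$ can be arbitrarily small when all expected counts are large. For Theorem 1, every error term must therefore carry a factor $H$.

**Lemma 6.** *Fix $a\in(0,1)$. For $0\le\theta\le d^{-1/4}$,*
$$\mathbb E_P\,e^{\theta\widetilde S}\le C\sqrt d\;m(\theta),\qquad m(\theta):=\exp\big(\theta(d-0.9\,\Gamma)+d\theta^2+2d\theta^3\big).$$
*For $0\le\ell\le\sqrt d$, the event $\mathcal E=\{S\ge d-0.9\,\Gamma+\Psi_a(\ell)\}$ satisfies*
$$\mathbb P_P(\mathcal E)\le d^2\,e^{-\ell+2\ell^{3/2}/\sqrt d},\qquad\mathbb P_P(\mathcal E\cap\mathcal B)\le d^{-10}H\,e^{-\ell+2\ell^{3/2}/\sqrt d}.$$

*Proof.* For nonnegative functions $h_j$, the Poisson representation gives
$$\mathbb E_P\prod_jh_j(N_j)\le\pi_n^{-1}\,\sup_k\big\{\mathbb P_{\rm Poi}(N_d=k)h_d(k)\big\}\prod_{j<d}\mathbb E_{\rm Poi}h_j(N_j),$$
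and $\pi_n^{-1}\le C\sqrt d\,\sigma_d$. By Lemma 4, (8) and $\theta=o(\eta)$,
$$\prod_j\mathbb E_{\rm Poi}\,e^{\theta\widetilde Y_j}\le M(\theta)^d\,e^{-\theta\Gamma+C\theta^2H}\le m(\theta).$$
Each factor on the left is at least one. Take $h_j=\exp(\theta\widetilde Y_j+a\sqrt{Y_j}\mathbf 1_{B_j})$ and use Lemma 2. Then repeat the calculation with an extra factor $\mathbf 1_{B_l}$, and sum over $l$. We obtain
$$\mathbb E_P\,e^{\theta\widetilde S+aR}\le C\sqrt d\,m(\theta),\qquad\mathbb E_P\big[e^{\theta\widetilde S+aR}\mathbf 1_{\mathcal B}\big]\le Cd^{-19}H\,m(\theta).\tag{9}$$

On $\mathcal E$, either $aR\ge\ell$, or $aR<\ell$ and $aR\in[i,i+1)$ for an integer $0\le i<\ell$. In the second case, the definition of $\Psi_a$ gives
$$\widetilde S\ge d-0.9\,\Gamma+2\sqrt{d\ell_i},\qquad\ell_i=(\ell-i-1)_+.$$
Apply Markov's inequality with (9), taking $\theta=0$ in the first case and $\theta=\sqrt{\ell_i/d}$ in the second. Each of these at most $\ell+2$ events yields an exponent of at most $1-\ell+2\ell^{3/2}/\sqrt d$. Summing gives both claims. ∎

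**Lemma 7.** *For $d\le x\le(1+\eta)d$,*
$$\mathbb P_P\big(n\chi^2(P,\widehat P_n)\ge x\big)\le\mathbb P_P(S\ge x)+He^{-2\eta\sqrt d}.$$

*Proof.* Let $K$ be the number of observed classes, and put $\Lambda=\sum_jf(N_j)-n=(1-\eta)d+(\frac12+\eta)K$. Expanding the squares gives
$$n\chi^2(P,\widehat P_n)=S+\frac\Lambda n(S-\Lambda).\tag{10}$$
Suppose that the left side is at least $x$, but $S<x$. Then $\Lambda<S<x$, so $K\le4\eta d$. Since $\Lambda/n\le3/2$, we also have $d\le S+\frac32(S-(1-\eta)d)$, that is, $S\ge(1-0.6\eta)d$. We show that one of these two consequences is unlikely.

Suppose that at least $d/10$ classes have $\mu_j\ge1/10$. For independent Poisson counts, Chernoff's bound gives $\mathbb P(K\le4\eta d)\le e^{-cd}$. The multinomial probability is at most twice this, because $K$ increases with the sample size and $\mathbb P(\mathsf{Poisson}(n)\le n)\ge1/2$. It is also at most $\sum_je^{-\mu_j}\le CH^2$, since some class must be missed. The geometric mean of these two bounds is at most $CHe^{-cd}$, which suffices.

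Otherwise, $H\ge1$, and $\Gamma\ge0.9e^{-0.1}\eta d\ge0.8\eta d$ by Lemma 3. Take $a=1/2$ and $\ell=3\eta\sqrt d$, so that $\Psi_a(\ell)=o(\eta d)$. Lemma 6 gives $\mathbb P_P(S\ge(1-0.6\eta)d)\le e^{-2\eta\sqrt d}$. ∎

*Proof of Theorem 2.* Choose $a<1$ with $a^{-4}\le1+\varepsilon$, and put $\ell=L/a$. Then $\Psi_a(\ell)\le(1+\varepsilon)\Psi(L)=o(\eta d)$. By Lemmas 6 and 7, the failure probability is at most
$$d^2e^{-(1-o(1))L/a}+de^{-2\eta\sqrt d}.$$
This is at most $e^{-L}$, since $d^{1/3}\le L\le\eta\sqrt d$. ∎

#### Comparison with the chi-square law

Let $\Phi(z)=\mathbb E_P\,e^{z(\widetilde S+\Gamma)}$ and $\Omega=(d/(2H))^{3/2}$.

**Lemma 8.** *If $H\le d^{2/3}$, $0\le\theta\le2d^{-1/3}$ and $|\omega|\le\Omega$, then*
$$\big|\Phi(z)-M(z)^{d-1}\big|\le CH\Big(|z|^2+\frac1d\Big)M(\theta)^d\,(1+\omega^2)^{-cd}.$$

*Proof.* Fourier inversion of the conditioning gives
$$\Phi(z)=\frac1{2\pi\,\pi_n}\int_{-\pi}^\pi\prod_j\varphi_j(z,u\sigma_j)\,du.\tag{11}$$
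Write $v_j=u\sigma_j$ and $y=|u|s$, and let $w_j$ be the weight of Lemma 4 at $(z,v_j)$. Put
$$\rho_j=\max\{|\varphi_j(z,v_j)|,\ |\varphi_j(z,-v_j)|,\ |M(z,v_j)|\}.$$

*Step 1: decay of the product.* We claim that every set $J$ of at most two classes satisfies
$$\prod_{j\in J}w_j\prod_{j\notin J}\rho_j\le CM(\theta)^d\,(1+\omega^2)^{-cd}\,(1+y)^{-6}.\tag{12}$$
Lemma 4 gives $\rho_j\le Cw_j$. Since $|\varphi_j(z,v)|\le\varphi_j(\theta,0)$, it also gives $\rho_j\le e_j:=M(\theta)e^{C\theta^2/\sigma_j^2}$. Here $e_j\ge1$, and $\prod_je_j\le CM(\theta)^d$ because $\theta^2H\le4$.

Call $j$ *large* if $\sigma_j^2\ge d/(2H)$. At least $d/2$ classes are large. By (8), the other classes contribute at most $s^2/4$ to $\sum_j\sigma_j^2$. A large class has $\sigma_j^2\ge d^{1/3}/2$ and $\sigma_j^3\ge\Omega$.

By Lemma 5 and (6), there is an absolute constant $\omega_0\ge1$ such that every large class satisfies
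$$\rho_j\le e_j(1+\omega^2)^{-1/40}\qquad(\omega_0<|\omega|\le\Omega).$$
For $|\omega|\le\omega_0$, put $q_j=\min(1,v_j^2)$. By (6) and Lemma 4,
$$\rho_j\le M(\theta)(1+\omega^2)^{-1/4}\Big[1-cq_j+C\Big(\frac{|z|^2}{\sigma_j^2}+\frac{|z|\sqrt{q_j}+q_j}{\sigma_j}\Big)\Big].$$
For a large class, Young's inequality bounds the bracket by $1-\frac c2q_j+C|z|^2/\sigma_j^2$. After increasing the constant in $e_j$, we get
$$\rho_j\le e_j(1+\omega^2)^{-1/40}e^{-cq_j}\qquad(|\omega|\le\omega_0).$$

Use the bound $Cw_j$ for the classes in $J\cup\{d\}$, and the preceding bounds for the others. The left side of (12) is then at most
$$CM(\theta)^d(1+\omega^2)^{-cd}(1+|v_d|)^{-12}.$$
When $|\omega|\le\omega_0$, there is a further factor $\exp(-c\sum_{j\text{ large}}q_j)$.

If $|\omega|>\omega_0$, use $|v_d|\ge y/\sqrt d$, and absorb the resulting factor $d^6$ in $(1+\omega^2)^{-cd}$. If $|\omega|\le\omega_0$ and $y\ge1$, then either $|v_d|\ge\sqrt y$, or all $v_j^2\le y$. In the latter case, $\sum_{j\text{ large}}q_j\ge\sum_{j\text{ large}}v_j^2/y\ge3y/4$. Each alternative gives (12), and the case $y<1$ is immediate.

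*Step 2: Gaussian replacement.* Put $F(r)=\prod_j(\varphi_j^++r\varphi_j^-)$ for $r\in[-1,1]$. Its $j$th factor is a convex combination of $\varphi_j(z,\pm v_j)$, and so has modulus at most $\rho_j$.

By symmetry in $u$, the integrand in (11) may be replaced by $\frac12(F(1)+F(-1))$. This differs from $F(0)$ by at most $\frac12\sup|F''|$. Next, compare $F(0)$ with $\prod_jM(z,v_j)$ one factor at a time. By Lemma 4, the total error is at most the right side of (12) multiplied by
$$C\Big[\sum_j\frac{|z|^2+v_j^2}{\sigma_j^2}+\Big(\sum_j\frac{|v_j|(|z|+|v_j|)}{\sigma_j}\Big)^2\Big]\le C\big[H|z|^2+du^2+d^2u^2|z|^2+ds^2u^4\big].$$
By (8), this is at most $CH(|z|^2+1/d)(1+y)^4$. Since $\pi_n^{-1}\int(1+s|u|)^{-2}du\le C$, the replacement error has the required size.

*Step 3: the Gaussian integral.* We have
$$\frac1{2\pi\,\pi_n}\int_{\mathbb R}\prod_jM(z,u\sigma_j)\,du=\frac{M(z)^{d-1}}{\sqrt{2\pi}\,s\,\pi_n}=M(z)^{d-1}\big(1+O(d/n)\big).$$
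By (6), the part $|u|>\pi$ contributes at most $Cs^{-3}M(\theta)^d(1+\omega^2)^{2-d/4}$. Both $d/n$ and $s^{-3}$ are at most $2H/d$, by (8). ∎

*Proof of Theorem 1.* Write $x=\kappa_{d-1}(\delta)=d+2\sqrt{d\ell}$ and $\theta=\sqrt{\ell/d}$. By Fact 2, $1/25\le\ell\le(c_*-\varepsilon/2)d^{1/3}$. Hence $d^{-1/2}/5\le\theta\le2d^{-1/3}$, and Fact 3 gives
$$e^{-\theta x}M(\theta)^d\le Ce^{-\ell}\le C\theta\sqrt d\,\delta.\tag{13}$$
We first prove that
$$\mathbb P_P(\widetilde S\ge x)\le\delta\,e^{-H/d}.\tag{14}$$
If $H>d^{2/3}$, Lemma 6 bounds the left side by $Cd\,\delta\,e^{-0.9\theta\Gamma}$. Here $\theta\Gamma\ge cd^{1/6}/\log d$ and $H\le d$, so (14) holds.

Suppose now that $H\le d^{2/3}$. Let $U$ be the sum of two independent uniform variables on $[0,\Gamma/4]$, independent of everything else. Then $0\le U\le\Gamma/2$, and
$$|\mathbb Ee^{zU}|\le e^{\theta\Gamma/2}\min\{1,\ 64/(\Gamma\omega)^2\}.$$
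Laplace inversion along $\operatorname{Re}z=\theta$ gives
$$\mathbb P_P(\widetilde S\ge x)\le\mathbb P(\widetilde S+U>x)=\frac1{2\pi}\int_{\mathbb R}e^{-z(x+\Gamma)}\,\Phi(z)\,\mathbb Ee^{zU}\,\frac{d\omega}z.$$
If $\Phi(z)$ is replaced by $M(z)^{d-1}$, the right side becomes $\mathbb P(\chi^2_{d-1}+U>x+\Gamma)$. By Fact 3, this is at most $\delta e^{-\theta\Gamma/4}$.

To bound the replacement error, use Lemma 8 for $|\omega|\le\Omega$, noting that $1/d\le25|z|^2$. For $|\omega|>\Omega$, use $|\Phi(z)|\le\Phi(\theta)\le CM(\theta)^d$, which also follows from Lemma 8. The error is at most
$$Ce^{-\theta x-\theta\Gamma/2}M(\theta)^d\Big[H\int_{\mathbb R}|z|(1+\omega^2)^{-cd}d\omega+\frac1{(\Gamma\Omega)^2}\Big].$$
The integral is at most $C\theta/\sqrt d$. By (8), $(\Gamma\Omega)^{-2}\le CH/(\eta^2d^3)\le CH\theta/\sqrt d$. With (13), we obtain
$$\mathbb P_P(\widetilde S\ge x)\le\delta\,e^{-\theta\Gamma/4}(1+C\theta^2H)\le\delta\,e^{-c\theta\eta H},$$
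because $\theta=o(\eta)$. Since $c\theta\eta\ge1/d$, this proves (14).

It remains to add the severe undercounts. Fix $a<1$ with $a^{4/3}c_*\ge c_*-\varepsilon/2$. Fact 1 gives $x=d+\Psi_a(\ell)$. This is the only place where the value of $c_*$ is used. By Lemma 6 and (13),
$$\mathbb P_P(\{S\ge x\}\cap\mathcal B)\le\delta H/d^2.$$
The remainder in Lemma 7 is also at most $\delta H/d^2$. Since $H\le d$, we conclude that
$$\mathbb P_P\big(n\chi^2(P,\widehat P_n)\ge x\big)\le\delta\Big(e^{-H/d}+\frac{2H}{d^2}\Big)\le\delta\Big(1-\frac H{2d}+\frac{2H}{d^2}\Big)\le\delta.$$
The identities for $T$ and $T_\infty$ now follow from Lemma 1. ∎

## A Additional results and proofs

**Fact 1.** *One has $\Psi_a(\ell)=2\sqrt{d\ell}$ if and only if $\ell\le a^{4/3}c_*d^{1/3}$.*

*Proof.* The equality holds exactly when $t(\sqrt\ell+\sqrt{\ell-t})\le2a^2\sqrt d$ for all $t\in[0,\ell]$. With $t=\ell(1-r^2)$, the left side is $\ell^{3/2}(1-r^2)(1+r)$. Its maximum is $\frac{32}{27}\ell^{3/2}$, attained at $r=1/3$, that is, at $t=8\ell/9$. ∎

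**Fact 2.** *For all $m\ge1$ and $\ell>0$, one has $\kappa_m(e^{-\ell})\le m+2\sqrt{m\ell}+2\ell$. If $\ell\to\infty$ and $\ell=o(m)$, then $\kappa_m(e^{-\ell})=m+(2+o(1))\sqrt{m\ell}$. For large $d$, one has $\kappa_{d-1}(e^{-1})\ge d+0.4\sqrt d$.*

These follow, respectively, from [LM00, Lemma 1], Cramér's moderate deviation theorem, and the central limit theorem.

**Fact 3.** *Let $d$ be large and $1/25\le\ell\le2d^{1/3}$. Put $x=d+2\sqrt{d\ell}$ and $\theta=\sqrt{\ell/d}$. Then*
$$G_{d-1}(x)\ge\frac{c\,e^{-\ell}}{\theta\sqrt d},\qquad G_{d-1}(x+r)\le e^{-\theta r/2}\,G_{d-1}(x)\quad(r\ge0).$$

*Proof.* We have $-(\log g_{d-1})'(y)=(y-d+3)/(2y)$. This is at least $\theta/2$ for $y\ge x$, which gives the second bound. It is at most $C\theta$ on $[x,x+1/\theta]$, so $G_{d-1}(x)\ge c\,g_{d-1}(x)/\theta$. Finally,
$$g_{d-1}(x)=g_{d-1}(d)\,(1+2\theta)^{(d-3)/2}e^{-d\theta}\ge c\,d^{-1/2}e^{-\ell},$$
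by Stirling's formula and $\log(1+2\theta)\ge2\theta-2\theta^2$. ∎

*Proof of Proposition 1.* Put $m=d-1$ and $x=\kappa_m(\delta)$. Fix $\mu>0$, give mass $\mu/n$ to the first class, and share the rest equally.

Identity (10) holds for the Laplace estimator with $f(k)=k+1$ and $\Lambda=d$. The first count converges to $N\sim\mathsf{Poisson}(\mu)$. Conditionally on it, the contribution of the other classes converges to $\chi^2_{d-2}$. The failure probability therefore tends to $\mathbb E\psi(\zeta)$, where
$$\psi(u)=G_{d-2}(x-u^2),\qquad\zeta=\frac{W-\mu}{\sqrt W},\qquad W=N+1.$$
The function $\psi$ is even. Since $d\ge12$, it has three bounded continuous derivatives.

Now let $\mu\to\infty$, and put $\nu=\mu^{-1/2}$. The range $|W-\mu|>\mu^{5/8}$ contributes less than any power of $\nu$. On the remaining range, the Euler–Maclaurin formula with three derivatives replaces the sum over $W$ by an integral against $\mu^{W-1}e^{-\mu}/(W-1)!$, with error $O(\nu^3)$. The factorial is extended by the gamma function.

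Substitute $W=\mu e^{2r}$, so that $\zeta=2\sqrt\mu\sinh r$. By Stirling's formula, the resulting density in $\zeta$ is
$$\frac{e^{3r}}{\sqrt{2\pi}\cosh r}\exp\Big(-\mu\big((2r-1)e^{2r}+1\big)\Big)\Big(1-\frac1{12W}+O(W^{-2})\Big).$$
Up to an error with integral $O(\nu^3)$, this equals
$$\phi(\zeta)\Big[1+\nu\Big(\frac{3\zeta}2-\frac{\zeta^3}3\Big)+\nu^2\Big(\frac{\zeta^6}{18}-\frac{7\zeta^4}{12}+\zeta^2-\frac1{12}\Big)\Big].$$
The odd term integrates to zero against $\psi$. Since $\mathbb E[Z^{2i}\psi(Z)]=(2i-1)!!\,G_{m+2i}(x)$, we obtain
$$\mathbb E\psi(\zeta)=\delta+\frac{10G_{m+6}(x)-21G_{m+4}(x)+12G_{m+2}(x)-G_m(x)}{12\mu}+O(\mu^{-3/2}).$$
The identities $G_{k+2}-G_k=2g_{k+2}$ and $g_{k+2}(x)=xg_k(x)/k$ turn the numerator into
$$2g_{m+4}(x)\Big(\frac{10(x-m-4)}{m+4}-\frac{x-m-2}x\Big).$$
This is positive because $x\ge m+5$. Hence $\mathbb E\psi(\zeta)>\delta$ for a sufficiently large fixed $\mu$. ∎
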